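# Domain Randomization Is Near-Minimax If One Randomizes More Than Once

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain randomization (DR) trains a policy on randomly drawn simulators and deploys it on a real system. Offline DR (ODR) uses logged data to choose the distribution of the draw. The known general guarantee for DR loses a factor equal to the number $M$ of simulators, which is exponential in the number of physical parameters, and it requires the real system to be one of them. We give an explicit scheme that removes both restrictions. It redraws the hidden parameters $O(\log H)$ times in an episode of length $H$, with a capped preference for simulators of high value. Every policy that maximizes expected training return then has sim-to-real gap $\widetilde O(R\log M+\sqrt{DH\log M})$, where $R$ is the minimax gap of the class and $D$ bounds its diameter. The real system need only be statistically close to a simulator. Given offline data, $R$ can be replaced by the best gap that any method can certify from those data with high confidence, and no coverage or identifiability is needed. We also prove that the factor $\log M$ is necessary, and that drawing the parameters once per episode can force a gap of order $H^{3/4}$ where redrawing achieves $\widetilde O(\sqrt H)$.

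## 1 Introduction

Reinforcement learning needs more experience than most physical systems can safely supply. Policies are therefore often trained in simulation, and the reward they lose on the real system is called the *sim-to-real gap*.

*Domain randomization* tries to reduce this loss by drawing the simulator's parameters at random and maximizing the average return (Tobin et al., 2017; Peng et al., 2018). Its appeal is that the training algorithm stays the same. The only design choice is the distribution of the parameters.

Theory says little about this choice. Chen et al. (2022) showed that if some policy has gap at most $R$ in each of $M$ simulators, then uniform DR has gap at most $MR$. For a family with $d$ continuous parameters, the corresponding factor is exponential in $d$.

*Offline domain randomization* fits the distribution to data logged on the real system (Tiboni et al., 2023). Fickinger, Bendahi and Russell (2026) proved that the maximum-likelihood fit is consistent when the real system is a simulator and the data identify it. They also asked how much ODR reduces the gap. The question matters most when their hypotheses fail, since incomplete data and imperfect simulators are the reasons to randomize in the first place.

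This leads to the problem studied here. *Can one choose the randomization so that ordinary return maximization transfers almost as well as the best possible method?* We show that one can.

**Our contributions:**

- **Near-minimax transfer (Section 4).** For an explicit scheme, *staged DR*, the factor $M$ becomes $\log M$, up to powers of $\log H$ and an additive term of order $\sqrt{DH\log M}$. The bound holds for every return-maximizing policy and for real systems outside the class.
- **Offline data without coverage (Section 5).** Applied to the simulators that the data do not refute, staged DR matches every high-confidence guarantee available from the same data, with the same overhead.
- **Lower bounds (Section 6).** No scheme avoids the factor $\log M$. No scheme that draws once per episode, however it is fitted, has our guarantee.
- **Scope (Section 7).** With $d$ continuous parameters the overhead is linear in $d$. Under persistent model error, the gap per step is nearly linear in the error.

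## 2 Related Works

**Domain randomization.** Chen et al. (2022) modeled DR as planning in a latent MDP, and the bound $MR$ is their Lemma 1. For infinite classes, their Theorem 4 divides by the probability of a small ball around the real parameter and assumes that the trained policy's value is Lipschitz there. They show that uniform DR can have gap $\Omega(H)$ without such a condition. Hu et al. (2023) and Fujinami et al. (2025) give transfer guarantees for linear-quadratic systems. Redrawing parameters within an episode is already used in practice (Kumar et al., 2021).

**Offline domain randomization.** Besides consistency, Fickinger et al. (2026) prove convergence to an identified set under partial coverage. They also bound the gap in terms of $H^2$ times the largest error of the fitted kernel over all state-action pairs. Data with partial coverage do not control that error.

**Adversarial training distributions.** Regret-based environment design (Dennis et al., 2020) and minimax-Bayes RL (Buening et al., 2023) seek a least favourable distribution by solving a game. As Buening et al. note, a best response to that distribution need not be minimax. Our distribution is given by a formula, and all its best responses transfer.

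**Optimistic priors.** The idea of favouring models of high value goes back to Kumar and Becker (1982). Our weights are modeled on the truncated bonus of Feel-Good Thompson Sampling (Zhang, 2022; see also Agarwal and Zhang, 2022). Those works analyze specific algorithms. A return maximizer is harder to control, because it may pay heavily for information about optimistic simulators that are false. Our new ingredient is a cap on the bonus that follows the previous hidden draw. We also use the moment lemma of Khas'minskii (1959) and likelihood confidence sets, which are standard in offline RL (Uehara and Sun, 2022).

## 3 Problem Setup and Staged Randomization

**Episodic MDPs.** The state and action sets are finite, and no bound depends on their sizes. The horizon is $H\ge2$, and the reward at step $t$ is $r_t=r(s_t,a_t)\in[0,1]$. A class $\Xi$ of $M$ simulators shares these objects, and simulator $\xi$ has transition kernel $P_\xi$. Continuous classes are treated in Section 7. Policies may be randomized and may depend on the history. We write $V_\xi^\pi(s)$ for the expected total reward from state $s$. The notation $\widetilde O$ hides powers of $\log H$.

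**Sim-to-real transfer.** The *real system* starts at $s_1$ and draws each next state from a distribution that may depend on the entire history and the current action. Writing $V^\pi_{\rm real}$ for the value of $\pi$ in it,
$$\mathrm{Gap}(\pi)=\max_{\pi'}V^{\pi'}_{\rm real}-V^\pi_{\rm real}.$$

**Domain randomization.** A *randomization scheme* is a distribution over the sequence of simulators used at steps $1,\dots,H$. The sequence is drawn before the episode and hidden from the policy. A scheme is *static* if the sequence is always constant, as in the works of Chen et al. and Fickinger et al.

A policy is *$\varepsilon$-optimal* for a scheme if, after every history that it reaches with positive probability in training, its expected remaining reward is within $\varepsilon$ of the best possible. Every maximizer of the expected training return is $0$-optimal.

**Staged domain randomization.** Let $g_\xi\in[0,1]$ be the best reward per step in simulator $\xi$, in the sense of Assumption 1 below. The scheme takes a nonempty set $\mathcal C\subseteq\Xi$, a number $\kappa\ge\log(4MH)$, and integers $\rho\ge2$ and $B\ge1$.

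Split $\{1,\dots,H\}$ into consecutive stages $I_1,\dots,I_J$, where $I_j$ has length $B\rho^j$ and the last stage is cut off at $H$. Starting with the cap $c_1=1$, draw $\xi_1,\dots,\xi_J\in\mathcal C$ by
$$\Pr(\xi_j=\xi\mid \xi_1,\dots,\xi_{j-1})\ \propto\ \exp\!\big(32\kappa\rho^j\min\{g_\xi,c_j\}\big),\qquad c_{j+1}=g_{\xi_j}+\rho^{-j}.\tag{1}$$
Simulator $\xi_j$ is used during stage $I_j$. The state and the policy's memory carry over between stages.

Under (1), the policy learns to expect that each stage may allow slightly more reward than the last. The expected improvement shrinks as the stages grow.

## 4 Near-Minimax Transfer

### 4.1 Technical Assumptions

**Assumption 1 (Bounded span).** There is $D\ge1$ such that each $\xi\in\Xi$ has a function $u_\xi$ from states to $[0,D]$ with
$$r(s,a)+\sum_{s'}P_\xi(s'\mid s,a)\,u_\xi(s')\le g_\xi+u_\xi(s)\qquad\text{for all }s,a.\tag{2}$$

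By telescoping, no policy earns more than $ng_\xi+D$ in expectation over $n$ steps of simulator $\xi$. Our benchmark is
$$R(\mathcal C)=\min_\pi\ \max_{\xi\in\mathcal C,\ s}\ \big(Hg_\xi-V^\pi_\xi(s)\big)_+ .$$

Chen et al. assume that the simulators are communicating with diameter at most $D$. In that case the average-reward optimality equation has a solution whose bias has span at most $D$ (Bartlett and Tewari, 2009). Hence (2) holds with $g_\xi$ the optimal average reward, with equality at the best action, and the optimal value is within $D$ of $Hg_\xi$. So $R(\mathcal C)$ is then the minimax gap over $\mathcal C$ from the worst initial state, up to an additive $D$.

For two probability laws, write $\mu\preceq_\kappa\mu'$ if $\mu(E)\le e^\kappa\mu'(E)+1/H$ for all events $E$. This is a bound on the approximate max-divergence of Dwork et al. (2010).

**Assumption 2 (Closeness).** The real system is *$\kappa$-close* to some simulator $\xi^\circ$. That is, under every policy, its trajectory law $\mu$ and the trajectory law $\mu'$ of $\xi^\circ$ satisfy $\mu\preceq_\kappa\mu'$.

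This holds trivially when the real system is a simulator. Section 7 gives other sufficient conditions.

### 4.2 Notation

Fix a policy $\pi$ and a simulator $\xi^\circ\in\mathcal C$, and put $g^\circ=g_{\xi^\circ}$. Let $\mathbb Q$ be the joint law of $(\xi_1,\dots,\xi_J)$ and the trajectory of $\pi$ in training. Let $\mathbb P$ be the trajectory law of $\pi$ in the fixed simulator $\xi^\circ$. Let $\mathcal F_t=\sigma(s_1,a_1,\dots,a_t,s_{t+1})$. The *forecast* at step $t\in I_j$ is
$$\bar g_t=\mathbb E_{\mathbb Q}[g_{\xi_j}\mid\mathcal F_{t-1}].$$
Finally, set
$$x=34J\rho\kappa,\qquad W=J\big(R(\mathcal C)+2D\big)+\varepsilon.$$

### 4.3 Main Theorem

**Theorem 1 (Transfer under staged DR).** *Suppose that Assumption 1 holds and that*
$$B\ge8\big(Wx+\sqrt{DHx}\big).\tag{3}$$
*Let $\pi$ be any $\varepsilon$-optimal policy for the scheme (1).*

*(a) In every simulator $\xi^\circ\in\mathcal C$, with probability at least $1-e^{-2\kappa}$, we have $\sum_t r_t\ge Hg^\circ-JB/2$.*

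*(b) If Assumption 2 holds with $\xi^\circ\in\mathcal C$, then $\mathrm{Gap}(\pi)\le JB+3$.*

Two choices of parameters are of particular interest.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold with $\xi^\circ\in\mathcal C$. Let $R=R(\mathcal C)$ and $\Lambda=\kappa\log^3H$.*

*(a) With $\rho=2$ and a suitable $B$, there are at most $\lceil\log_2H\rceil$ stages, and every $\varepsilon$-optimal policy has*
$$\mathrm{Gap}(\pi)=O\big((R+\varepsilon)\Lambda+\sqrt{DH\Lambda}\big).$$

*(b) Let $\bar R=\max\{R+\varepsilon,\sqrt{DH}\}$. For suitable $\rho$ and $B$ the scheme is static, and every $\varepsilon$-optimal policy has $\mathrm{Gap}(\pi)=O(\sqrt{\bar R\kappa H})$.*

The implied constants are universal. The proof of the theorem rests on four lemmas, which are proved with the corollary in Appendix B.

The first lemma is the reason for the cap. Although the preference in (1) becomes very strong, no fixed simulator becomes too unlikely.

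**Lemma 1 (Domination).** *For every set $E$ of trajectories, $\mathbb P(E)\le e^{x-3\kappa}\,\mathbb Q(E)$.*

In particular, conditional expectations under $\mathbb Q$ are defined $\mathbb P$-almost surely.

**Lemma 2 (Lucky runs are rare).** *Let $1\le n\le H$ and $z>0$. In a fixed simulator $\xi$, from any state and under any policy, the next $n$ rewards sum to at least $ng_\xi+D+3\sqrt{DHz}$ with probability at most $e^{-z}$.*

The next lemma is the only one that uses the optimality of $\pi$.

**Lemma 3 (The forecast is met).** *If $\pi$ is $\varepsilon$-optimal, then with $\mathbb Q$-probability at least $1-(J+2)e^{-x}$,*
$$\sum_{t\in I_j}(\bar g_t-r_t)\le2Wx+D+3\sqrt{DHx}\qquad\text{for all }j.\tag{4}$$

The last lemma shows that the forecast is nearly optimistic unless the cap has fallen below $g^\circ$.

**Lemma 4 (Optimism below the cap).** *Let $U_j=\{c_j\ge g^\circ,\ g_{\xi_j}<g^\circ-\rho^{-j}/8\}$. For every $t\in I_j$,*
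$$\mathbb E_{\mathbb P}\big[\mathbb Q(U_j\mid\mathcal F_{t-1})\big]\le e^{-3\kappa}.$$

It remains to keep the cap high. We do this by induction: good rewards in one stage are strong evidence that the next cap is at least $g^\circ$.

*Proof of Theorem 1.* (a) Let $S_0=\emptyset$, and for $j\ge1$ let
$$S_j=\Big\{\sum_{t\in I_j}(r_t-g_{\xi_j})\ge B/2\Big\}.$$
Condition (3) gives $B/2\ge D+3\sqrt{DHx}$. Applying Lemma 2 conditionally on the parameters and on the history before stage $j$, we get $\mathbb Q(S_j)\le e^{-x}$. By Lemma 1, $\mathbb E_{\mathbb P}[\mathbb Q(S_j\mid\mathcal F_{t-1})]\le e^{-3\kappa}$ for all $t$. Define
$$Z=\sum_{j=1}^J\sum_{t\in I_j}\big(\mathbb Q(U_j\mid\mathcal F_{t-1})+\mathbb Q(S_{j-1}\mid\mathcal F_{t-1})\big).$$
With Lemma 4, this gives $\mathbb E_{\mathbb P}Z\le2He^{-3\kappa}$. By Markov's inequality and Lemmas 1 and 3, both $Z\le1$ and (4) hold except with $\mathbb P$-probability
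$$(2H+J+2)e^{-3\kappa}\le4He^{-3\kappa}\le e^{-2\kappa}.$$
Fix a trajectory on which both hold. We show by induction on $j$ that
$$\sum_{t\in I_j}(g^\circ-r_t)\le B/2.\tag{5}$$

Let $t\in I_j$. We claim that on this trajectory
$$\mathbb Q(c_j<g^\circ\mid\mathcal F_{t-1})\le\mathbb Q(S_{j-1}\mid\mathcal F_{t-1}).\tag{6}$$
For $j=1$ both sides vanish. For $j\ge2$, stage $j-1$ has length $B\rho^{j-1}$, and its rewards are $\mathcal F_{t-1}$-measurable and satisfy (5). If $c_j<g^\circ$, then $g_{\xi_{j-1}}<g^\circ-\rho^{-(j-1)}$, and so
$$\sum_{i\in I_{j-1}}(r_i-g_{\xi_{j-1}})>B-B/2.$$
Thus $S_{j-1}$ occurs, which proves (6).

Outside $U_j\cup\{c_j<g^\circ\}$ we have $g^\circ-g_{\xi_j}\le\rho^{-j}/8$, and this difference is always at most $1$. Therefore
$$g^\circ-\bar g_t\le\rho^{-j}/8+\mathbb Q(U_j\mid\mathcal F_{t-1})+\mathbb Q(S_{j-1}\mid\mathcal F_{t-1}).$$
Sum over $t\in I_j$ and add (4). Since $Z+D\le2D\le Wx$, we obtain
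$$\sum_{t\in I_j}(g^\circ-r_t)\le B/8+3\big(Wx+\sqrt{DHx}\big)\le B/2.$$
This completes the induction. Summing (5) over $j$ proves (a).

(b) An event of probability at most $e^{-2\kappa}$ in simulator $\xi^\circ$ has real probability at most $e^{-\kappa}+1/H\le 5/(4H)$. Apply this to the failure event in (a). Apply it also, for an arbitrary policy $\pi'$, to the event of Lemma 2 with $n=H$ and $z=2\kappa\le x$. Total rewards lie in $[0,H]$, so
$$V^\pi_{\rm real}\ge Hg^\circ-\frac{JB}2-\frac54,\qquad V^{\pi'}_{\rm real}\le Hg^\circ+\frac B2+\frac54.\tag{7}$$
Subtracting proves (b). ∎

## 5 Offline Data without Coverage

### 5.1 Additional Assumption

The dataset is $\mathcal D=\{(s_i,a_i,s_i')\}_{i=1}^N$. Each pair $(s_i,a_i)$ is chosen from the earlier data by a fixed, possibly randomized rule, and the system then supplies $s_i'$. The rule may be unknown. This includes independent transitions and trajectories of an adaptive behaviour policy. Write $\mathbb D_\xi$ and $\mathbb D_{\rm real}$ for the resulting laws.

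**Assumption 3 (Closeness of the data).** The simulator $\xi^\circ$ of Assumption 2 also satisfies $\mathbb D_{\rm real}\preceq_\kappa\mathbb D_{\xi^\circ}$.

Nothing is assumed about which pairs the data visit.

### 5.2 Main Result

Let $\mathcal L(\xi)=\prod_iP_\xi(s_i'\mid s_i,a_i)$. *Staged ODR* is the scheme of Corollary 1(a) on the set
$$\mathcal C_{\mathcal D}=\Big\{\xi\in\Xi:\ \mathcal L(\xi)\ge e^{-2\kappa}\max_{\xi'}\mathcal L(\xi')\Big\}.$$

We compare it with every method that comes with a high-confidence guarantee.

**Definition 1.** A *certified method* maps each dataset to a policy $\pi_{\mathcal D}$ and a number $\Gamma_{\mathcal D}\ge0$ such that, for every $\xi\in\Xi$, the event
$$F_\xi=\Big\{\max_s\big(Hg_\xi-V_\xi^{\pi_{\mathcal D}}(s)\big)>\Gamma_{\mathcal D}\Big\}$$
has $\mathbb D_\xi(F_\xi)\le e^{-4\kappa}$.

Such a method may know the collection rule and may keep learning during deployment. It need only work when the real system is exactly a simulator. For $\kappa=\log(4MH)$, the required failure probability is $\delta=(4MH)^{-4}$, so the usual factor $\log(M/\delta)$ in its guarantee is $O(\log MH)$.

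**Theorem 2 (Near-optimality of staged ODR).** *Suppose Assumptions 1–3 hold, and fix any certified method. With probability at least $1-2/H$ over the real data, every $\varepsilon$-optimal policy for staged ODR satisfies*
$$\mathrm{Gap}(\pi)=O\big((\Gamma_{\mathcal D}+\varepsilon)\Lambda+\sqrt{DH\Lambda}\big),\qquad\Lambda=\kappa\log^3H.$$

*Proof.* The probability of a dataset under $\mathbb D_\xi$ is $\mathcal L(\xi)$ times a factor that does not depend on $\xi$. Hence, for each $\xi$,
$$\mathbb D_{\xi^\circ}\big(\mathcal L(\xi^\circ)<e^{-2\kappa}\mathcal L(\xi)\big)\le e^{-2\kappa}.$$
Moreover, $\xi\in\mathcal C_{\mathcal D}$ implies $\mathcal L(\xi^\circ)\le e^{2\kappa}\mathcal L(\xi)$, so
$$\mathbb D_{\xi^\circ}\big(\{\xi\in\mathcal C_{\mathcal D}\}\cap F_\xi\big)\le e^{2\kappa}\,\mathbb D_\xi(F_\xi)\le e^{-2\kappa}.$$
By Assumption 3, the union of these $2M$ events has real probability at most $2Me^{-\kappa}+1/H\le2/H$.

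Outside this union, $\xi^\circ\in\mathcal C_{\mathcal D}$, and the single policy $\pi_{\mathcal D}$ shows that $R(\mathcal C_{\mathcal D})\le\Gamma_{\mathcal D}$. Now apply Corollary 1(a). ∎

The theorem quantifies the benefit of offline data. In our bound they replace $R(\Xi)$ by $R(\mathcal C_{\mathcal D})$, and with high probability a certified method can promise nothing smaller. Staged ODR does not depend on the method with which it is compared.

## 6 Lower Bounds

### 6.1 One Draw per Episode Is Not Enough

**Theorem 3 (Limit of static randomization).** *For all large $H$ there is a class satisfying Assumption 1 with $D=1$, $M=\lceil H^{1/4}\rceil+1$ and $R(\Xi)=O(\sqrt H\log^2H)$ that has the following property. For every static scheme and every policy $\pi$ maximizing its training return, there is a real MDP, $O(\log^4H)$-close to a simulator, in which*
$$\mathrm{Gap}(\pi)=\Omega(H^{3/4}).$$

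On this class, Corollary 1(a) gives gap $\widetilde O(\sqrt H)$ in all such real systems, and Corollary 1(b) gives $\widetilde O(H^{3/4})$. Thus $3/4$ is the exact exponent for static schemes, and redrawing is necessary to improve on it.

The class admits a behaviour policy whose data are the same in all the systems involved. The theorem therefore applies to any rule that fits a static distribution to those data, including maximum likelihood and the Bayesian posterior. It also applies to a least favourable distribution.

The real MDP in the proof differs from a simulator at most in the success probability of one action, by less than $H^{-1/2}$. The simulators are not communicating. The proof is in Appendix C.1.

### 6.2 The Factor $\log M$ Is Necessary

**Theorem 4.** *Let $q\ge2$ and $k\ge1$ be integers with $qk\le H$. There is a class of communicating simulators with diameter $1$, $R(\Xi)\le q$ and $\log M\le k\log(eq)$ that has the following property. Every randomization scheme has a return-maximizing policy whose gap in some simulator is at least*
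$$\frac{qk}2\ \ge\ \frac{R(\Xi)\log M}{2\log(eH)}.$$

The proof is in Appendix C.2. Taking $q=k=\lfloor\sqrt H\rfloor$ makes the additive term of Corollary 1(a) negligible. So a guarantee that covers all return maximizers cannot improve the factor $\log M$, except by powers of $\log H$.

## 7 Assumptions: Scope and Limitations

### 7.1 Continuous Parameters

Let the parameters range over a subset of the unit ball of $\mathbb R^d$. Suppose that $\xi\mapsto P_\xi(\cdot\mid s,a)$ is $G$-Lipschitz in total variation for all $s,a$, with $G\ge1$, and that the real system belongs to this family.

Take for $\Xi$ a net of radius $1/(GH(H+N))$ with at most $(3GH(H+N))^d$ points. Couple the real system step by step with its nearest net point. Both the trajectory laws and the data laws then differ by at most $1/H$ in total variation, so Assumptions 2 and 3 hold. This proves the following.

**Corollary 2.** *For such a family, under Assumption 1, Corollary 1 and Theorem 2 hold at every real parameter with $\kappa=O(d\log(G(H+N)))$.*

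For example, Chen et al. (2022), in proving their Theorem 4, construct a policy with gap $O(D\sqrt{d_eH\log(H\mathcal N)})$ in every simulator of a communicating family. Here $d_e$ and $\mathcal N$ are the eluder dimension and covering number, at scale $1/H$, of an associated function class. Without any data, staged DR therefore has gap
$$\widetilde O\Big(d\log(GH)\cdot D\sqrt{d_eH\log(H\mathcal N)}\Big).$$
This bound has no inverse ball probability and needs no assumption on the trained policy.

### 7.2 Unmodeled Dynamics

Suppose that, after every history and action, the real next-state law has $\chi^2$-divergence at most $\eta^2$ from that of $\xi^\circ$, where $0<\eta\le1$. By successive conditioning, the likelihood ratio of the real trajectory law to the simulated one has real expectation at most $e^{H\eta^2}$. Markov's inequality then gives Assumption 2 whenever $\kappa\ge H\eta^2+\log H$.

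For a long deployment, one can train on shorter episodes and clear the policy's memory periodically.

**Corollary 3.** *Under this condition and Assumption 1, let $H=\lceil\eta^{-2}\log(4M)\rceil$ and $\kappa=\log(4MH)+1$. Suppose $R(\Xi)\le K\sqrt H$ with $K\ge\sqrt D$. Let $\pi$ maximize the return of the scheme in Corollary 1(a), with $\mathcal C=\Xi$, from every initial state. Run $\pi$ on the real system for any number of consecutive $H$-step blocks, clearing its memory between blocks. Its gap per step is*
$$O\big(K\eta\sqrt{\log(4M)}\,\log^4H\big).$$

*Proof.* We have $\kappa\ge H\eta^2+\log H$. Conditionally on the past, each block is therefore $\kappa$-close to $\xi^\circ$, and both inequalities in (7) hold in it. Summing over blocks gives a gap per step of at most $(JB+3)/H$, and the gap per step is also at most $1$. As in Corollary 1(a), the smaller of these is $O(K\Lambda/\sqrt H)$. Substitute the value of $H$. ∎

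### 7.3 What Training Must Supply

The scheme uses the numbers $g_\xi$, which can be computed in simulation. Upper estimates in $[0,1]$ with error at most $\alpha$ suffice, since they preserve (2) and increase $R(\mathcal C)$ by at most $\alpha H$. Choosing $B$ requires an upper bound on $R(\mathcal C)$, which also needs no further real interaction.

Our results are statistical, and we make no claim about the cost of training. The tolerance $\varepsilon$ may be as large as $R(\mathcal C)$ without changing the order of the bounds. However, it must hold after every history, including histories that are rare in training. We also do not know whether the term $\sqrt{DH\Lambda}$ can be removed when the real system is exactly a simulator.

## 8 Conclusion

With a suitable randomization, ordinary return maximization competes with every sim-to-real method that has a high-confidence guarantee. The overhead is logarithmic in the number of simulators, apart from an additive term of order $\sqrt{DH\log M}$. The guarantee tolerates both incomplete data and small errors in the simulator family. Achieving it requires redrawing the parameters within the episode, and logarithmically many draws suffice. Partial observability and the computational cost of training remain open.

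## A Additional Preliminaries

Both lemmas in this appendix hold for an arbitrary filtration $(\mathcal F_t)$.

**Lemma 5 (Concentration with a bounded potential).** *Let $D\ge1$. Let $y_t\in[0,1]$ and $v_t\in[0,D]$ be $\mathcal F_t$-measurable, and let $b_t\ge0$ be $\mathcal F_{t-1}$-measurable. Suppose that $\mathbb E[y_t+v_t\mid\mathcal F_{t-1}]\le b_t+v_{t-1}$ for $1\le t\le n$. Then, for $z>0$,*
$$\Pr\Big(\sum_{t=1}^n(y_t-b_t)\ge D+3\sqrt{Dnz}\Big)\le e^{-z}.$$

*Proof.* For $\theta>0$, put $\beta=\theta/(1+\theta D)$ and $\theta'=\log(1+\beta)$. Convexity gives $e^{\theta'y_t}\le1+\beta y_t$, and hence
$$e^{\theta'y_t}(1+\theta v_t)\le1+\theta v_t+\beta y_t(1+\theta D)=1+\theta(v_t+y_t).$$
The conditional expectation of the right side is at most $(1+\theta v_{t-1})e^{\theta b_t}$. Thus $(1+\theta v_t)\exp\sum_{i\le t}(\theta'y_i-\theta b_i)$ is a supermartingale with initial value at most $e^{\theta D}$. Also
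$$\theta'\ge\frac\beta{1+\beta}=\frac{\theta}{1+\theta(D+1)}\ge\theta-2D\theta^2.$$
It follows that $\mathbb E\exp\big(\theta\sum_t(y_t-b_t)\big)\le\exp(\theta D+2Dn\theta^2)$. Markov's inequality with $\theta=w/(4Dn)$ bounds the probability that the sum is at least $D+w$ by $e^{-w^2/(8Dn)}$. Take $w=3\sqrt{Dnz}$. ∎

**Lemma 6 (Khas'minskii).** *Let $\Delta_t\ge0$ be $\mathcal F_{t-1}$-measurable for $1\le t\le H$. Suppose that $\mathbb E[\sum_{i\ge t}\Delta_i\mid\mathcal F_{t-1}]\le W$ for all $t$, where $W>0$. Then $\Pr(\sum_t\Delta_t\ge2Wz)\le2e^{-z}$.*

*Proof.* We have $(\sum_t\Delta_t)^k\le k!\sum_{t_1\le\dots\le t_k}\Delta_{t_1}\cdots\Delta_{t_k}$. Sum over $t_k$, condition on $\mathcal F_{t_{k-1}-1}$, and repeat. This gives $\mathbb E(\sum_t\Delta_t)^k\le k!\,W^k$. Hence $\mathbb E\exp(\sum_t\Delta_t/(2W))\le2$, and Markov's inequality finishes the proof. ∎

## B Omitted Proofs in Section 4

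*Proof of Lemma 1.* If all draws before stage $j$ equal $\xi^\circ$, then $0\le c_j-g^\circ\le\rho^{-(j-1)}$. This includes $j=1$. The weight of $\xi^\circ$ in (1) is then at least $e^{-32\kappa\rho}$ times any other weight. So all $J$ draws equal $\xi^\circ$ with probability at least
$$\big(M^{-1}e^{-32\kappa\rho}\big)^J\ge e^{-J\kappa(1+32\rho)}\ge e^{-(x-3\kappa)}.$$
Given this event, the trajectory has law $\mathbb P$. ∎

*Proof of Lemma 2.* Apply Lemma 5 with $y_t=r_t$, $v_t=u_\xi(s_{t+1})$ and $b_t=g_\xi$. Its hypothesis follows from (2). ∎

*Proof of Lemma 3.* All expectations are under $\mathbb Q$. Write $\xi(t)=\xi_j$ for $t\in I_j$, and define
$$\Delta_t=\mathbb E\big[g_{\xi(t)}-r_t+u_{\xi(t)}(s_t)-u_{\xi(t)}(s_{t+1})\ \big|\ \mathcal F_{t-1}\big].$$
By (2), $\Delta_t\ge0$.

Let $\hat\pi$ attain $R(\mathcal C)$. In a simulator $\xi\in\mathcal C$, from any state, its first $n\le H$ steps earn at least $ng_\xi-R(\mathcal C)-D$ in expectation. Indeed, its remaining steps earn at most $(H-n)g_\xi+D$.

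Fix a history before step $t$. Consider the continuation that restarts $\hat\pi$ at step $t$ and at the start of each later stage. For every parameter sequence, it makes the expectation of $\sum_{i\ge t}(g_{\xi(i)}-r_i)$ at most $J(R(\mathcal C)+D)$. The conditional law of the parameter sequence does not depend on the continuation. So $\varepsilon$-optimality gives, for $\pi$,
$$\mathbb E\Big[\sum_{i\ge t}(g_{\xi(i)}-r_i)\ \Big|\ \mathcal F_{t-1}\Big]\le J(R(\mathcal C)+D)+\varepsilon.$$
The terms involving $u$ telescope within each stage and add at most $JD$. Hence $\mathbb E[\sum_{i\ge t}\Delta_i\mid\mathcal F_{t-1}]\le W$. By Lemma 6, $\sum_t\Delta_t\le2Wx$ except with probability $2e^{-x}$.

Now fix $j$ and put $v_t=D-\mathbb E[u_{\xi_j}(s_{t+1})\mid\mathcal F_t]\in[0,D]$. For $t\in I_j$, the definition of $\Delta_t$ reads
$$\mathbb E[(1-r_t)+v_t\mid\mathcal F_{t-1}]=(1-\bar g_t+\Delta_t)+v_{t-1}.$$
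By Lemma 5, except with probability $e^{-x}$,
$$\sum_{t\in I_j}(\bar g_t-r_t-\Delta_t)\le D+3\sqrt{DHx}.$$
A union bound gives (4). ∎

*Proof of Lemma 4.* Let $\mathcal L_t(\xi)=\prod_{i\in I_j,\,i<t}P_\xi(s_{i+1}\mid s_i,a_i)$. Given $\mathcal F_{t-1}$ and $\xi_1,\dots,\xi_{j-1}$, the law of $\xi_j$ is proportional to
$$\exp\big(32\kappa\rho^j\min\{g_\xi,c_j\}\big)\,\mathcal L_t(\xi).$$
If $c_j\ge g^\circ$ and $g_\xi<g^\circ-\rho^{-j}/8$, the exponential factor of $\xi$ is at most $e^{-4\kappa}$ times that of $\xi^\circ$. Averaging over the earlier draws gives, $\mathbb P$-almost surely,
$$\mathbb Q(U_j\mid\mathcal F_{t-1})\le e^{-4\kappa}\sum_{\xi\in\mathcal C}\frac{\mathcal L_t(\xi)}{\mathcal L_t(\xi^\circ)}.$$
Each ratio has $\mathbb P$-expectation at most $1$, and $M\le e^\kappa$. ∎

*Proof of Corollary 1.* (a) For $\rho=2$ and any $B$, we have $J\le\lceil\log_2H\rceil$. Let $B$ be the least integer satisfying (3) with this upper bound in place of $J$. Then
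$$JB=O\big((R+D+\varepsilon)\Lambda+\sqrt{DH\Lambda}\big).$$
The term $D\Lambda$ can be dropped, because the gap is at most $H$ and $\min\{H,D\Lambda\}\le\sqrt{DH\Lambda}$.

(b) If $\bar R\kappa>H$, the bound is trivial and we take $B=H$. Otherwise $D\le\bar R\le H$. Take $\rho=1+\lceil\sqrt{H/(\bar R\kappa)}\rceil$ and $B=\lceil32\cdot34\,\bar R\rho\kappa\rceil$. Then $B\rho\ge H$, so $J=1$. Since $W\le3\bar R$ and $\sqrt{DHx}\le\bar Rx$, condition (3) holds. Finally, $B=O(\sqrt{\bar R\kappa H})$. ∎

## C Omitted Proofs in Section 6

### C.1 Proof of Theorem 3

**The class.** Let $L=\lceil H^{1/4}\rceil$ and $p=H^{-1/2}$. The states are the rungs $0,\dots,L$ of a ladder, and $s_1=0$. The action *work* pays $\frac12+\frac s{2L}$ in state $s$. The actions $\mathrm{try}_1,\dots,\mathrm{try}_L$ pay $0$.

In simulator $\xi\in\{0,\dots,L\}$, from a state $s\le\xi$, the action $\mathrm{try}_j$ with $s<j\le\xi$ leads to $j$ with probability $p$. In all other cases such a state is unchanged. From a state $s>\xi$, every action leads to $0$.

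Assumption 1 holds with $g_\xi=\frac12+\frac\xi{2L}$, $u_\xi(s)=\mathbf 1\{s>\xi\}$ and $D=1$. Call $g_\xi-r_t$ the *shortfall* at step $t$. On trajectories from $0$ it is always nonnegative, and it is at least $\frac12$ at every try. A behaviour policy that starts at $0$ and only works produces the same data in all systems considered below.

From any state, one step of work brings the state to at most $\xi$. A policy can then find $\xi$ by binary search above its current rung, trying each tested rung up to $\lceil2\log(H)/p\rceil$ times, and work afterwards. There are $O(\log H)$ tests, and each errs with probability at most $H^{-2}$. Over any horizon up to $H$, its expected total shortfall is therefore at most some $R_0$ with $1/p\le R_0=O(\log^2(H)/p)$. In particular $R(\Xi)\le R_0$.

Fix a distribution $\nu$ on simulators and a return maximizer $\pi$, and let $\mathbb Q$ be the training law. We consider only histories and actions of positive probability. Each such action, followed by $\pi$, is an optimal continuation. Call a history *idle* if the state has stayed at $0$. An idle history that is possible in one simulator is possible in all.

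**Step 1: many tries are unlikely.** Given any history and current action, the expected remaining shortfall is at most $R_0$. So the expected number of remaining tries is at most $2R_0$, and the probability of at least $\lceil4R_0\rceil$ of them is at most $\frac12$. Iterating, the conditional $\mathbb Q$-probability of at least $n\lceil4R_0\rceil$ remaining tries is at most $2^{-n}$.

**Step 2: a rung is tried only if it might be the highest or out of reach.** Let $\zeta=1/(4(L+1)H)$. We claim that if $\pi$ can play $\mathrm{try}_j$ at an idle history $h$, then
$$\mathbb Q(\xi\le j\mid h)\ge\zeta.\tag{8}$$

Suppose not, so that $j<L$. Let $\sigma$ be the optimal continuation that plays $\mathrm{try}_j$ and then follows $\pi$. We define two alternatives, each of which maintains a virtual state.

- The first plays $\mathrm{try}_{j+1}$. It sets the virtual state to $j$ on success and to $0$ on failure.
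- The second works. It sets the virtual state to $j$ with probability $p$, using a private coin, and to $0$ otherwise.

Afterwards both play the actions that $\sigma$ chooses on the virtual trajectory. When $\sigma$ tries a rung above the virtual state, the virtual outcome is the actual one if that rung is also above the actual state. Otherwise it is decided by a private coin of bias $p$. All other actions leave the virtual state unchanged.

In every simulator $\xi>j$, the virtual trajectory has the law of the trajectory of $\sigma$. The actual and virtual states agree, except during the stay at $j$ that follows a virtual success on the first step. Let $w$ be the expected number of work steps in this stay, given $h$ and $\xi>j$, counting zero if the stay does not occur.

Given $\xi>j$, the first alternative gains $w/(2L)$ over $\sigma$, and the second gains at least $(1-w)/2$. One of these gains is at least $1/(2L+2)$. Given $\xi\le j$, either alternative loses at most $H$. So one of them gains at least $(1-\zeta)/(2L+2)-\zeta H>0$ overall. This contradicts optimality and proves (8).

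Write $\nu_i=\nu(\{i\})$ and $\nu_{<i}=\sum_{l<i}\nu_l$. There are two cases.

**Case 1: $\nu_{<i}\le\frac\zeta2\nu_i$ for all $i\ge1$.** Let the real system be simulator $1$. Its trajectory is idle until the first $\mathrm{try}_1$. If this action is never played, the total shortfall is at least $H/(2L)$.

Otherwise fix $2\le i\le L$, and let $h$ be the history just before the first try at a rung below $i$. It is idle. Let $n$ be the number of tries at rung $i$ in $h$. By (8), we have $\nu_{<i}>0$ and
$$\zeta\le\mathbb Q(\xi<i\mid h)\le\frac{\nu_{<i}}{\nu_i(1-p)^n}\le\frac{\zeta}{2(1-p)^n}.$$
Hence $1-np\le(1-p)^n\le\frac12$, so $n\ge1/(2p)$. This holds for each $i$, and the total shortfall is at least $(L-1)/(4p)$.

In both situations the shortfall is $\Omega(H^{3/4})$. Trying rung $1$ until success and then working has expected shortfall at most $1/p$. So $\mathrm{Gap}(\pi)=\Omega(H^{3/4})$.

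**Case 2: $\nu_{<i}>\frac\zeta2\nu_i$ for some $i\ge1$.** Take the least such $i$. By minimality, $\nu_{i-1}\ge\nu_{<i}/2$. Also $\nu_{<i+1}\le3\nu_{<i}/\zeta$. Thus $\nu_{i-1}\ge\frac\zeta6\nu_{<i+1}>0$.

Run $\pi$ in simulator $i-1$, and consider its first try at a rung at most $i$, if there is one. The preceding history $h$ is idle and is equally likely in simulators $0,\dots,i$. By (8),
$$\mathbb Q(\xi=i-1\mid h)\ge\zeta^2/6.$$
Conditioning also on the current action does not change this probability. Put
$$k=\lceil4R_0\rceil\,\lceil\log_2(12/\zeta^2)\rceil=O(\log^3(H)/p).$$
By Step 1, the conditional probability in simulator $i-1$ of at least $k$ tries from this point on is at most $\frac12$. So, in simulator $i-1$, with probability at least $\frac12$ the policy plays $\mathrm{try}_i$ at most $k$ times.

Let the real system be simulator $i$ with the success probability of $\mathrm{try}_i$ lowered to $p'=1/(4k)\le p$. On states below $i$, it differs from simulator $i-1$ only in that this action can succeed. The probability that $\pi$ never reaches rung $i$ is therefore at least $\frac12(1-p')^k\ge\frac38$. Its expected shortfall relative to $g_i$ is at least $3H/(16L)$. Trying rung $i$ until success and then working has expected shortfall at most $4k$. Hence
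$$\mathrm{Gap}(\pi)\ge\frac{3H}{16L}-4k=\Omega(H^{3/4}).$$

It remains to check closeness. Under any policy, let $n$ be the number of failures of $\mathrm{try}_i$ from states below $i$. One success moves the state to $i$ permanently, so in the real system $n\le4k\log H$ except with probability at most $1/H$. When this holds, the likelihood ratio of the real system to simulator $i$ is at most
$$(1-p)^{-n}\le e^{2pn}=e^{O(\log^4H)}.$$
So the real system is $O(\log^4H)$-close to simulator $i$. ∎

### C.2 Proof of Theorem 4

We use the standard set system that separates fractional from integral covering. There are two states $0$ and $1$, the reward equals the state, and $s_1=0$. There are $qk$ actions. A simulator $\xi$ is a set of $k$ actions, and action $a$ leads to state $\mathbf 1\{a\in\xi\}$.

Each simulator has diameter $1$ and satisfies (2) with $g_\xi=1$ and $u_\xi(s)=s$. Moreover $M=\binom{qk}k\le(eq)^k$. Playing uniformly random actions until one leads to state $1$, and then repeating it, shows that $R(\Xi)\le q$.

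For any scheme, backward induction over histories gives a deterministic return maximizer. Consider its first $(q-1)k$ actions along the history that stays in state $0$. Some simulator contains none of them. In that simulator the policy earns at most $H-1-(q-1)k$, while the optimal value is $H-1$. Its gap is therefore at least $(q-1)k\ge qk/2$. ∎
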